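\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eM}{\mathcal{M}}
\newcommand{\eL}{\mathcal{L}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vh}{\boldsymbol{h}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\mA}{\boldsymbol{A}}
\newcommand{\mB}{\boldsymbol{B}}
\newcommand{\mH}{\boldsymbol{H}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\mQ}{\boldsymbol{Q}}
\newcommand{\mS}{\boldsymbol{S}}
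\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Short Proofs for Robust Linear Regression with Missing Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two principal theorems of Aghasi, Feizollahi and Ghadimi on RIGID, their min-max method for regression with missing features. The formula for the proximal operator is Cramer's rule for one $2\times2$ matrix, together with two boundary cases, and a single completed square certifies all three. Strict convexity of the robust risk, the longest step of the original analysis, follows from the identity
\[
u^2+2cuv+v^2=c(u+v)^2+(1-c)(u^2+v^2),
\]
which even gives strong convexity. We also find the exact level of robustness at which the minimizer vanishes. It shows that one explicit constant in the original statement is incorrect as printed, and we prove that statement with the missing square roots restored.
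\end{abstract}

\section{Introduction}

When some features of a sample are missing, the observed ones still indicate where the missing values are likely to lie. The RIGID method of Aghasi, Feizollahi and Ghadimi \cite{AFG} fits a linear model against the worst completion of the data in such a region. Two theorems carry the analysis of this method. Theorem 1 of \cite{AFG} evaluates the proximal operator on which the solver is built. Theorem 3 describes the minimizers of the population risk, starting from the closed form in Theorem 2. Either of the two can be regarded as the main theorem, so we prove both, and the closed form along the way. The separate question of estimating the mean and covariance of the features is not treated here.

The proof of the proximal formula in \cite{AFG} eliminates one variable, computes the proximal operator of the resulting piecewise quadratic function, and substitutes back case by case. It uses three lemmas. The shortest alternative we know of combines two general results. The first, found in Martins et al.\ \cite{Martins}, reduces the proximal operator of a function of block norms to a problem on the vector of norms. The second is Kowalski's formula \cite{Kowalski} for the squared weighted $\ell_1$ norm. Lin, Sun, Toh and Yuan \cite[Propositions 4 and 5]{LSTY} prove that formula from the optimality conditions of a nonnegative quadratic program, by deriving an equation for a common threshold and solving it through sorting.

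On the statistical side, the risk is an average of expressions $u^2+2cuv+v^2$, with $u,v$ nonnegative convex functions and $c=\sqrt{2/\pi}$. This form is familiar from adversarial regression with complete Gaussian data. In that setting, Xing, Zhang and Cheng \cite{XZC} establish convexity and find the attack level at which the minimizer vanishes, Ribeiro et al.\ \cite{RZBS} find the corresponding level for the empirical risk, and Scetbon and Dohmatob \cite{SD} use $(u+v)^2$ as a proxy for the risk. The argument closest to ours is the splitting
\begin{equation}\label{eq:old}
u^2+2cuv+v^2=(u+cv)^2+(1-c^2)v^2,
\end{equation}
which appears in \cite{AFG}, and which Sabelli \cite{Sabelli} uses to obtain strong convexity under Euclidean attacks. For RIGID, however, the remainder $v^2$ has no curvature along a feature that is always observed. The proof in \cite{AFG} instead extracts strictness from the first square, through a chain of midpoint inequalities and a study of their equality cases.

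We simplify both arguments. For the proximal operator, we keep the quadratic program of \cite{LSTY} and the passage to block norms, and observe that with two blocks its optimality conditions are exactly the case conditions of the theorem. This removes the threshold equation, the sorting and every auxiliary proximal operator. The larger saving concerns the risk. We replace \eqref{eq:old} with a symmetric splitting, whose remainder is a multiple of $u^2+v^2$. The matrices of these two quadratics are, up to a positive factor, the covariances of the imputed features and of the imputation error. The two covariances add up to the full covariance, so strong convexity is immediate and no equality case has to be examined. Continuity of the minimizer at zero robustness then takes one comparison in place of the maximum theorem, and its vanishing takes one directional derivative, in the spirit of \cite{XZC,RZBS}.

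One assertion of \cite{AFG} cannot be proved as printed. The explicit threshold in Theorem 3(d) contains eigenvalues where their square roots belong. We prove the corrected threshold, recover the printed one when these eigenvalues are at most one, and give a counterexample to it in general.

Section~\ref{sec:PS} recalls the model. Sections~\ref{sec:prox} and~\ref{sec:risk} state the results, with the theorems numbered as in \cite{AFG}, and Section~\ref{sec:end} closes the discussion. The Appendix contains the complete proofs, none of which relies on a result from the papers above.

\paragraph{Notation.}
Boldface letters denote vectors and matrices, and index sets in subscripts select subvectors and submatrices. We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\vh\|_{\mS}=(\vh^\top\mS\vh)^{1/2}$ for $\mS\succeq\bzero$. Inequalities between vectors are entrywise. Throughout, $c=\sqrt{2/\pi}\in(0,1)$.

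\section{Problem Statement}\label{sec:PS}

Let $y=\vx^\top\bbeta_0+\epsilon$, and let $\eM\subseteq[p]$ be the set of unobserved coordinates of $\vx\in\R^p$. As in \cite{AFG}, the variables $\epsilon$, $\vx$ and $\eM$ are independent, with the following laws:
\begin{itemize}
\item[A.1] $\epsilon\sim\mathcal N(0,\sigma^2)$, where $\sigma\ge0$.
\item[A.2] $\vx\sim\mathcal N(\bzero,\bSigma)$, where $\bSigma\succ\bzero$.
\item[A.3] $\eM$ takes the values $\eM_1,\dots,\eM_M$ with probabilities $\pi_1,\dots,\pi_M>0$.
\end{itemize}
The conditional mean and covariance of the unobserved block are
\[
\bar\bmu_\eM=\bSigma_{\eM\eM^c}\bSigma_{\eM^c\eM^c}^{-1}\vx_{\eM^c},
\qquad
\bar\bSigma_\eM=\bSigma_{\eM\eM}-\bSigma_{\eM\eM^c}\bSigma_{\eM^c\eM^c}^{-1}\bSigma_{\eM^c\eM},
\]
where terms involving an empty block are zero. For $\eM\ne\emptyset$, the matrix $\bar\bSigma_\eM$ is a Schur complement in a positive definite matrix, and so is positive definite.

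Given $\gamma\ge0$, RIGID admits the completions $\bxi$ in the set
\[
\mathcal R_\eM(\bbeta;\gamma)=\left\{\bxi:\ \left|(\bxi-\bar\bmu_\eM)^\top\bbeta_\eM\right|\le\gamma\|\bbeta_\eM\|_{\bar\bSigma_\eM}\right\},
\]
and its robust risk is
\begin{align}
\eL(\bbeta;\gamma)
&=\EE\max_{\bxi\in\mathcal R_\eM(\bbeta;\gamma)}\left(y-\vx_{\eM^c}^\top\bbeta_{\eM^c}-\bxi^\top\bbeta_\eM\right)^2\notag\\
&=\EE\left(\left|y-\vx_{\eM^c}^\top\bbeta_{\eM^c}-\bar\bmu_\eM^\top\bbeta_\eM\right|+\gamma\|\bbeta_\eM\|_{\bar\bSigma_\eM}\right)^2.\label{eq:risk}
\end{align}
The second line holds because $(\bxi-\bar\bmu_\eM)^\top\bbeta_\eM$ fills the whole permitted interval, and $\max_{|t|\le v}|r-t|=|r|+v$. The definition in \cite{AFG} carries a factor $1/2$ that is dropped in the later formulas there. We omit it, which affects neither convexity nor minimizers.

\section{The Proximal Step of RIGID}\label{sec:prox}

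Each sample contributes to the empirical version of \eqref{eq:risk} a term $(|z_1|+\gamma\|\vz_2\|)^2$, with $\vz=(z_1,\vz_2)\in\R\times\R^p$ affine in $\bbeta$. The solver of \cite{AFG} therefore has to minimize, for given $\vz'=(z_1',\vz_2')$, the function
\[
F(\vz)=\frac\lambda2\left(|z_1|+\gamma\|\vz_2\|\right)^2+\frac12\|\vz-\vz'\|^2 .
\]

\begin{theorem}\label{th:prox}
Let $\lambda,\gamma\ge0$, and put $a=|z_1'|$, $b=\|\vz_2'\|$ and $D=1+\lambda+\lambda\gamma^2$. The unique minimizer $\vz^*$ of $F$ is as follows.
\begin{itemize}
\item[(i)] If $\lambda\gamma b\ge(1+\lambda\gamma^2)a$, then $z_1^*=0$ and $\vz_2^*=\vz_2'/(1+\lambda\gamma^2)$.
\item[(ii)] If $\lambda^2\gamma^2a/(1+\lambda)\le\lambda\gamma b<(1+\lambda\gamma^2)a$, then
\[
z_1^*=\frac{(1+\lambda\gamma^2)a-\lambda\gamma b}{D}\,\sign(z_1'),
\qquad
\vz_2^*=\frac{(1+\lambda)b-\lambda\gamma a}{D}\,\frac{\vz_2'}{b}.
\]
\item[(iii)] If $\lambda\gamma b<\lambda^2\gamma^2a/(1+\lambda)$, then $z_1^*=z_1'/(1+\lambda)$ and $\vz_2^*=\bzero$.
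\end{itemize}
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:prox}.
\end{proof}

In case (ii), $b=0$ is possible only when $\lambda\gamma=0$. The second numerator then vanishes too, and $\vz_2^*$ is to be read as $\bzero$.

\section{The Behavior of the Robust Risk}\label{sec:risk}

Let $\mB_j$ be the $p\times p$ matrix that equals $\bar\bSigma_{\eM_j}$ on $\eM_j\times\eM_j$ and is zero elsewhere; it is called $\bar\bSigma^E_{\eM_j}$ in \cite{AFG}. Put
\[
\mA_j=\bSigma-\mB_j,\qquad \mH=\sum_{j=1}^M\pi_j\mA_j .
\]

\begin{theorem}\label{th:closed}
Under A.1--A.3, the matrices $\mA_j$ and $\mB_j$ are positive semi-definite, and
\begin{equation}\label{eq:closed}
\eL(\bbeta;\gamma)=\sum_{j=1}^M\pi_j\left(u_j^2+2c\,u_jv_j+v_j^2\right),
\end{equation}
where
\[
u_j(\bbeta)=\left(\sigma^2+\|\bbeta_0\|_{\mB_j}^2+\|\bbeta-\bbeta_0\|_{\mA_j}^2\right)^{1/2},
\qquad
v_j(\bbeta)=\gamma\|\bbeta\|_{\mB_j}.
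\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:closed}.
\end{proof}

The next theorem describes how a minimizer $\bbeta^\gamma$ of $\eL(\cdot\,;\gamma)$ depends on $\gamma$.

\begin{theorem}\label{th:risk}
Under A.1--A.3, the following statements hold.
\begin{itemize}
\item[(a)] The minimizer at $\gamma=0$ is unique exactly when $\mH\succ\bzero$.
\item[(b)] If $\gamma>0$, then $\eL(\bbeta;\gamma)-(1-c)\min(1,\gamma^2)\|\bbeta\|_{\bSigma}^2$ is convex in $\bbeta$. In particular, $\eL(\cdot\,;\gamma)$ is strictly convex and has exactly one minimizer.
\item[(c)] If $\mH\succ\bzero$, then $\bbeta^\gamma\to\bbeta_0$ as $\gamma\to0$.
\item[(d)] Let $J$ consist of the indices $j$ with $\eM_j\neq\emptyset$ and $\sigma+\|\bbeta_{0\eM_j}\|>0$, and suppose that $\bigcup_{j\in J}\eM_j=[p]$. Let $\underline\lambda_j>0$ be the least eigenvalue of $\bar\bSigma_{\eM_j}$, and set
\begin{equation}\label{eq:gamma0}
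s_j=\sqrt{\underline\lambda_j},\qquad
\kappa_{\min}=\min_{j\in J}\pi_js_j\left(\sigma+s_j\|\bbeta_{0\eM_j}\|\right),\qquad
\gamma_0=\frac{\sqrt\pi\,\|\mH\bbeta_0\|}{\kappa_{\min}}.
\end{equation}
Then $\gamma_0$ is finite, and for every $\gamma\ge\gamma_0$ the vector $\bzero$ is a minimizer, the only one if $\gamma>0$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in \S\ref{pf:risk}.
\end{proof}

Part (b) strengthens the strict convexity claimed in \cite{AFG}. In part (d) we have made two conventions explicit. An empty pattern has no eigenvalue, and is left out of $J$. At the endpoint $\gamma=\gamma_0=0$, uniqueness is decided by part (a); it fails, for instance, if all features are always missing, since then $\mH=\bzero$.

The substantive difference is the constant. The threshold printed in \cite{AFG}, which we call $\tilde\gamma_0$, is \eqref{eq:gamma0} with $\underline\lambda_j$ in place of $s_j$. It comes from the bound $\|\vh\|_{\mB_j}\ge\underline\lambda_j\|\vh_{\eM_j}\|$, which fails when $\underline\lambda_j>1$. The following proposition shows that some correction is unavoidable. Write
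\[
\rho=\left(\sigma^2+\|\bbeta_0\|_{\bSigma}^2\right)^{1/2},
\qquad
N(\vh)=\sum_{j=1}^M\pi_j\|\vh\|_{\mB_j}.
\]

\begin{proposition}\label{prop:exact}
Under the hypotheses of Theorem \ref{th:risk}(d):
\begin{itemize}
\item[(a)] The vector $\bzero$ minimizes $\eL(\cdot\,;\gamma)$ if and only if
\[
\gamma\ge\gamma_*:=\max_{\vh\ne\bzero}\frac{\vh^\top\mH\bbeta_0}{c\rho N(\vh)}.
\]
\item[(b)] If $\underline\lambda_j\le1$ for all $j\in J$, in particular if the features have unit variance, then Theorem \ref{th:risk}(d) also holds with $\tilde\gamma_0$.
\item[(c)] Let $p=2$, $\bSigma=4\mI$, $\sigma=1$ and $\bbeta_0=(1,1)$, and let the patterns $\{1\}$ and $\{2\}$ each have probability $1/2$. Then $\tilde\gamma_0=\sqrt{2\pi}/5$ and $\gamma_*=\sqrt{2\pi}/3$. Hence $\bzero$ is not a minimizer at $\gamma=\tilde\gamma_0$.
\end{itemize}
\end{proposition}
\begin{proof}
The proof is in \S\ref{pf:exact}.
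\end{proof}

\section{Concluding Remarks}\label{sec:end}

Both principal theorems come down to a quadratic form in two nonnegative variables. In the proximal step these are the lengths of the two blocks, and the three cases record which of them is set to zero. In the risk they are the standard deviation of the residual and the radius of the uncertainty interval. There, strong convexity has two causes: $c<1$, and imputation divides the covariance into two parts without losing any of it. The resulting modulus does not depend on the missing patterns, their probabilities, $\sigma$ or $\bbeta_0$. This may help with the estimation error of RIGID, a question that \cite{AFG} leaves for later work.

\section{Appendix}

Twice below we use the elementary fact that the square of a nonnegative convex function is convex.

\subsection{Proof of Theorem \ref{th:prox}}\label{pf:prox}

Let $\vw=(|z_1|,\|\vz_2\|)$ and $\vd=(a,b)$ be the block lengths of $\vz$ and $\vz'$. Expanding the squares gives
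\[
2F(\vz)-\|\vz'\|^2=\|\vw\|_{\mQ}^2-2\vz^\top\vz',
\qquad
\mQ=\begin{bmatrix}1+\lambda&\lambda\gamma\\ \lambda\gamma&1+\lambda\gamma^2\end{bmatrix}\succ\bzero,
\qquad \det\mQ=D.
\]
The three cases are exhaustive. Let $\vz^*$ be the point named in the applicable case, and let $\vw^*$ be its block lengths. The blocks of $\vz^*$ are nonnegative multiples of those of $\vz'$: in case (ii), both numerators are nonnegative by the case condition if $\lambda\gamma>0$, and trivially if $\lambda\gamma=0$. We have
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|ccc}
 & \text{(i)} & \text{(ii)} & \text{(iii)}\\ \hline
\vw^* & \big(0,\ \frac{b}{1+\lambda\gamma^2}\big) & \mQ^{-1}\vd & \big(\frac{a}{1+\lambda},\ 0\big)\\
\mQ\vw^* & \big(\frac{\lambda\gamma b}{1+\lambda\gamma^2},\ b\big) & (a,\ b) & \big(a,\ \frac{\lambda\gamma a}{1+\lambda}\big)
\end{array}
\]
where the middle column is Cramer's rule. The case conditions thus give $\mQ\vw^*\ge\vd$, with equality in each entry where $\vw^*$ is nonzero. (In case (iii), divide the condition by $\lambda\gamma$, which it forces to be positive.) By Cauchy--Schwarz, $\vz^\top\vz'\le\vw^\top\vd\le\vw^\top\mQ\vw^*$, with equalities at $\vz=\vz^*$. Therefore
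\[
2F(\vz)-\|\vz'\|^2\ \ge\ \|\vw-\vw^*\|_{\mQ}^2-\|\vw^*\|_{\mQ}^2\ \ge\ -\|\vw^*\|_{\mQ}^2,
\]
again with equalities at $\vz=\vz^*$. So $\vz^*$ is a minimizer, and it is the only one because $F$ is strictly convex. \qed

\subsection{Proof of Theorem \ref{th:closed}}\label{pf:closed}

Condition on $\eM=\eM_j$. Let $\hat\vx$ be $\vx$ with its unobserved block replaced by $\bar\bmu_{\eM_j}$. By Gaussian conditioning, the error $\ve=\vx-\hat\vx$ is independent of $\hat\vx$ and has covariance $\mB_j$. Hence $\hat\vx$ has covariance $\bSigma-\mB_j=\mA_j$, and both matrices are positive semi-definite. The residual in \eqref{eq:risk} is
\[
r=y-\hat\vx^\top\bbeta=\epsilon+\ve^\top\bbeta_0+\hat\vx^\top(\bbeta_0-\bbeta).
\]
The three terms are independent centered Gaussians, so $r\sim\mathcal N(0,u_j^2)$ and $\EE|r|=cu_j$. Thus $\EE(|r|+v_j)^2=u_j^2+2cu_jv_j+v_j^2$, and averaging over $j$ gives \eqref{eq:closed}. \qed

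\subsection{Proof of Theorem \ref{th:risk}}\label{pf:risk}

\noindent\textbf{Part (a).} By \eqref{eq:closed},
\begin{equation}\label{eq:zero}
\eL(\bbeta;0)=\eL(\bbeta_0;0)+\|\bbeta-\bbeta_0\|_{\mH}^2 .
\end{equation}
Since $\mH\succeq\bzero$, the set of minimizers is $\bbeta_0+\ker\mH$.

\medskip
\noindent\textbf{Part (b).} Rewrite \eqref{eq:closed} as
\[
\eL(\bbeta;\gamma)=c\sum_{j=1}^M\pi_j(u_j+v_j)^2+(1-c)\sum_{j=1}^M\pi_j\left(u_j^2+v_j^2\right).
\]
The functions $u_j$ and $v_j$ are Euclidean norms of affine functions of $\bbeta$, so the first sum is convex. Each $u_j^2+v_j^2$ is a quadratic polynomial whose quadratic part has the matrix
\[
\mA_j+\gamma^2\mB_j\ \succeq\ \min(1,\gamma^2)(\mA_j+\mB_j)=\min(1,\gamma^2)\,\bSigma .
\]
This proves the stated convexity. As $c<1$ and $\bSigma\succ\bzero$, the risk is strongly convex on $\R^p$, and so has exactly one minimizer.

\medskip
\noindent\textbf{Part (c).} By \eqref{eq:closed}, the risk is continuous and nondecreasing in $\gamma$. Hence $\eL(\bbeta^\gamma;0)\le\eL(\bbeta^\gamma;\gamma)\le\eL(\bbeta_0;\gamma)$, and \eqref{eq:zero} gives
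\[
\|\bbeta^\gamma-\bbeta_0\|_{\mH}^2\le\eL(\bbeta_0;\gamma)-\eL(\bbeta_0;0)\longrightarrow0\qquad\text{as }\gamma\to0 .
\]

\medskip
\noindent\textbf{Part (d).} For $\vh\in\R^p$ and $t\downarrow0$, we have $u_j(t\vh)^2=\rho^2-2t\,\vh^\top\mA_j\bbeta_0+O(t^2)$ and $v_j(t\vh)=t\gamma\|\vh\|_{\mB_j}$. Substituting in \eqref{eq:closed},
\[
\eL(t\vh;\gamma)=\eL(\bzero;\gamma)+2t\left(c\gamma\rho N(\vh)-\vh^\top\mH\bbeta_0\right)+o(t).
\]
The risk is convex by \eqref{eq:zero} and part (b), so
\begin{equation}\label{eq:crit}
\bzero\text{ is a minimizer}\quad\Longleftrightarrow\quad \vh^\top\mH\bbeta_0\le c\gamma\rho N(\vh)\ \text{ for all }\vh .
\end{equation}
For $j\in J$ we have $\|\vh\|_{\mB_j}\ge s_j\|\vh_{\eM_j}\|$. Since $\bSigma\succeq\mB_j$, we also have $\sqrt2\rho\ge\sigma+\|\bbeta_0\|_{\bSigma}\ge\sigma+s_j\|\bbeta_{0\eM_j}\|$. The patterns indexed by $J$ cover $[p]$, and therefore
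\begin{equation}\label{eq:lower}
c\rho N(\vh)\ \ge\ \frac{\kappa_{\min}}{\sqrt\pi}\sum_{j\in J}\|\vh_{\eM_j}\|\ \ge\ \frac{\kappa_{\min}}{\sqrt\pi}\|\vh\| ,
\end{equation}
where $\kappa_{\min}>0$ by the definition of $J$. For $\gamma\ge\gamma_0$, this gives $c\gamma\rho N(\vh)\ge\|\mH\bbeta_0\|\,\|\vh\|\ge\vh^\top\mH\bbeta_0$. So $\bzero$ is a minimizer by \eqref{eq:crit}, and part (b) gives uniqueness when $\gamma>0$. \qed

\subsection{Proof of Proposition \ref{prop:exact}}\label{pf:exact}

\noindent\textbf{Part (a).} By \eqref{eq:lower}, the denominator is positive for $\vh\ne\bzero$. The ratio is continuous and invariant under positive scaling, so its maximum is attained. The claim is then a restatement of \eqref{eq:crit}.

\medskip
\noindent\textbf{Part (b).} If $\underline\lambda_j\le1$ for all $j\in J$, then $\underline\lambda_j\le s_j$, and hence $\tilde\gamma_0\ge\gamma_0$. For $k\in\eM_j$ we have $\underline\lambda_j\le(\mB_j)_{kk}\le\Sigma_{kk}$, which covers features of unit variance.

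\medskip
\noindent\textbf{Part (c).} Here $\mB_1=\diag(4,0)$ and $\mB_2=\diag(0,4)$, so $\mH\bbeta_0=(2,2)$, $\rho=3$ and $N(\vh)=|h_1|+|h_2|$. Part (a) gives $\gamma_*=2/(3c)=\sqrt{2\pi}/3$. On the other hand, $\underline\lambda_1=\underline\lambda_2=4$, so
\[
\tilde\gamma_0=\frac{\sqrt\pi\cdot2\sqrt2}{\frac12\cdot4\cdot(1+4)}=\frac{\sqrt{2\pi}}5 ,
\]
which is smaller than $\gamma_*$. \qed

\end{document}
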